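\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tZ}{\widetilde{Z}}
\newenvironment{proof}[1][]{\par\noindent\emph{Proof#1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{A Harmonic Bound on the Rate of Independent\\ Oblivious Transfers over Strictly Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter, Nascimento and Imai identified the equivocation of a noisy channel with its capacity for commitment, and asked for the optimal rate of oblivious transfer. We prove that if all transition probabilities of the channel are positive, the number $R$ of independent bit transfers per channel use satisfies
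$$\frac1R\ \ge\ \frac1{H(X|Z)}+\frac1{H(Z|X)}$$
for some input distribution. The standard bound has the maximum of the two terms in place of their sum. Ours holds for passive players with unlimited noiseless communication, and needs only that the fraction of wrong outputs and the rate of leakage vanish.

Consequently, removing random errors from oblivious transfers costs half of them, in the limit of rare errors. The same bound holds for linear evaluation over any finite field. For large fields and passive players we show that it is asymptotically attained, among others by the binary symmetric channel at low noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Alice and Bob own a machine that dispenses oblivious transfers. At each turn of the handle Alice gets two random bits and Bob gets one of them, together with its position. She does not learn which bit he got, and he does not learn the other one. Unfortunately, once in a million turns Bob's bit is wrong, and neither of them is told. How many reliable transfers can they make from a large stock of these?

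If the machine dispensed a shared secret key, they would exchange a few parity checks and keep nearly everything. We shall show that with oblivious transfers they lose practically half, whatever they do.

Oblivious transfer \cite{Rabin,EGL} suffices for all secure two--party computation \cite{Kilian}, and it can be built from noisy channels \cite{CK,CMW}. Winter, Nascimento and Imai \cite{WNI} showed that the capacity of a non--redundant channel for the weaker task of commitment is its maximal equivocation $H(X|Z)$. They closed by asking for the corresponding rate of oblivious transfer. One reading of this question concerns a single transfer of long strings \cite{NW,AC,RP,SWY}. The other, which is ours, counts short transfers with independent choices, since these are what the evaluation of a circuit consumes. Positive rates for this task are known from combiners and correlation extractors \cite{HIKN,IKOS,IKOPSW}.

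The standard upper bounds come from quantities that communication cannot increase. These are the two equivocations and the mutual information \cite{WoWu,WiWu}, and more generally the region of tension \cite{PP,RP}. That region depends continuously on the distribution \cite{PP}, so these bounds find almost nothing wrong with our machine.

We prove that on a strictly positive channel the costs in the two equivocations add (theorem~\ref{thm:main}). To see why, expose Alice's end of a random fraction $\tau$ of the channel uses, and Bob's end of the others. This destroys every transfer, by disclosing either her part of it or his. The noise in the channel forces the disclosure to have a sharp threshold in $\tau$. A secret that can be recovered from almost any fraction $\tau$ of the symbols occupies $1/\tau$ times its length. A transfer with threshold $\tau$ therefore takes $1/\tau$ bits of one equivocation and $1/(1-\tau)$ bits of the other.

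The ingredients of this argument have precedents. Exposing one end of each copy is the conditioning of direct sum theorems \cite{BBCR}. Intermediate points of a noisy channel appear in the unfair channels of \cite{DKS}. Sharp thresholds for codes were established in \cite{TZ} and combined with area identities in \cite{KKMPSU}. The weights $1/\tau$ are those of Han's inequality and of multilevel diversity coding \cite{Han,YZ}. Our protocols adapt the combiners of \cite{HIKN,PW}, with the secret sharing schemes of \cite{FY,CC}. The main contribution is the converse.

Section~\ref{sec:defs} states the results. Section~\ref{sec:scheme} gives the protocol and section~\ref{sec:upper} the upper bound. Both are applied to specific channels in section~\ref{sec:examples}, and section~\ref{sec:discussion} lists what remains open. An appendix states the standard facts we use.

\section{Definitions and main result}
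\label{sec:defs}
A channel $W:{\cal X}\to{\cal Z}$ on finite alphabets is \emph{strictly positive} if $W(z|x)>0$ for all $x,z$. We write $\log$ for the binary logarithm and $h$ for the binary entropy.

\begin{defi}
\label{defi:sqfree}
A \emph{square--free correlation} is a finite bipartite graph $\Gamma\subset{\cal S}\times{\cal T}$ without cycles of length four, in which every $t\in{\cal T}$ has $2^\alpha\ge2$ neighbours and every $s\in{\cal S}$ has $2^\beta\ge 2$ neighbours.
\end{defi}
Alice and Bob are to receive the two ends of a random edge. The main example is \emph{linear evaluation} over $\F_q$. Here Alice receives a line $(a,b)$ and Bob a point $(c,ac+b)$ on it, so $\alpha=\beta=\log q$. For $q=2$ this is bit oblivious transfer with random inputs, which is equivalent to the version with chosen inputs \cite{Beaver}. The transfer of one out of two $\ell$--bit strings is another example, with $\alpha=\ell$ and $\beta=1$.

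A protocol uses $W$ from Alice to Bob $n$ times, with inputs $X^n$ and outputs $Z^n$. These uses may be interleaved with any number of noiseless messages in both directions, which form a discrete transcript $\Pi$. Both players have private randomness and follow the protocol. At the end Alice outputs $S^m\in{\cal S}^m$ and Bob outputs $T^m\in{\cal T}^m$. Multiplying the probabilities of each player's own actions shows that the joint distribution has the form
\begin{equation}
\label{eq:rect}
f_\pi(x^n,s^m)\,g_\pi(z^n,t^m)\prod_{i=1}^n W(z_i|x_i).
\end{equation}

The protocol is \emph{$\epsilon$--secure} if the following hold.
\begin{itemize}
\item[(A)] Bob's view and $S^m$ are, within total variation $\epsilon$, distributed as if the $S_j$ were independent uniform neighbours of the $T_j$ given that view.
\item[(B)] The same holds with the players exchanged.
\item[(C)] With probability at least $1-\epsilon$, all pairs $(S_j,T_j)$ are edges.
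\end{itemize}
A rate $R$ is \emph{achievable} if there is a sequence of such protocols with $n\to\infty$, $m/n\to R$ and $\epsilon\to0$. For linear evaluation over $\F_q$, the supremum of the achievable rates is denoted $C_q(W)$. Thus $C_2(W)$ is the capacity for independent bit transfers.

The converse needs much less. Put $\epsilon_j=\Pr\{(S_j,T_j)\notin\Gamma\}$. We call $R$ \emph{weakly achievable} if (A), (B), (C) are replaced by
\begin{align}
H(S^m|\text{Bob's view})&\ge(1-\epsilon)m\alpha,\tag{A'}\\
H(T^m|\text{Alice's view})&\ge(1-\epsilon)m\beta,\tag{B'}\\
\textstyle\sum_j\epsilon_j&\le\epsilon m.\tag{C'}
\end{align}
By coupling and Fano's inequality, a positive achievable rate is weakly achievable.

\begin{thm}
\label{thm:main}
Let $W$ be strictly positive and $\Gamma$ a square--free correlation. If $R>0$ is weakly achievable, then for some input distribution both equivocations are positive and
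$$\frac1R\ \ge\ \frac{\alpha}{H(X|Z)}+\frac{\beta}{H(Z|X)}.$$
\end{thm}
Together with the formula of \cite{WNI} for the commitment capacity $C_{\rm com}$, this gives:
\begin{cor}
If $W$ is strictly positive and non--redundant (no output distribution $W_x$ is a mixture of the others), then
$$\frac1{C_2(W)}\ \ge\ \frac1{C_{\rm com}(W)}+\frac1{\max_x H(W_x)}.$$
\end{cor}

To state how tight the bound is, fix $k,l\ge1$ and let
$$\Delta=\{(j\bmod k,\ j\bmod l):j\in\mathbb{Z}\}.$$
For $a\in\F_q^k$ and $c\in\F_q^l$, let $a\cdot c\in\F_q^\Delta$ have the entries $a_\iota c_\kappa$, $(\iota,\kappa)\in\Delta$. For $k=l$ this is the componentwise product. The channel $L^{k,l}_{q,\eta}$ has input $(a,b)\in\F_q^k\times\F_q^\Delta$. With probability $1-\eta$ it outputs $(c,\,a\cdot c+b)$ for a uniform $c$, and otherwise it outputs a uniformly random pair. Let $B_p$ be the binary symmetric channel with crossover probability $p$.

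\begin{thm}
\label{thm:tight}
\begin{enumerate}
\item For all $k,l$ and $0<\eta<1$, as $q\to\infty$ through square prime powers,
$$C_q\bigl(L^{k,l}_{q,\eta}\bigr)\longrightarrow(1-\eta)\,\frac{kl}{k+l}.$$
\item For all $q$ and $0<p<1$ we have $C_q(B_p)\log q\le\frac12h(p)$. If $q$ is an odd square, then
$$\liminf_{p\to0}\frac{C_q(B_p)\log q}{h(p)}\ \ge\ \frac12-\frac4{\sqrt q-1}.$$
Moreover $C_2(B_p)=\Theta(p\log\frac1p)$ as $p\to0$.
\end{enumerate}
\end{thm}
For small $\eta$ the maximal equivocations of $L^{k,l}_{q,\eta}$ are close to $k\log q$ and $l\log q$. So the harmonic form of theorem~\ref{thm:main} is the correct one at every rational ratio of the two.

\begin{rem}
Strict positivity cannot be dropped. One use of $L^{1,1}_{q,0}$ is a perfect linear evaluation, while the formula of theorem~\ref{thm:main} would give rate $1/2$.
\end{rem}

\section{A scheme meeting the harmonic bound}
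\label{sec:scheme}
The players encode their secrets in two codes whose rates add up to nearly one. The product of two codewords then has just enough redundancy to be corrected.

\begin{defi}
A \emph{$\delta$--faulty $(k,l)$--product} is a pair of views, from which Alice computes $(a,b)\in\F_q^k\times\F_q^\Delta$ and Bob computes $(c,y)\in\F_q^l\times\F_q^\Delta$, together with events $G_A,G_B$ of probability at least $1-\delta$ each, such that:
\begin{enumerate}
\item $y=a\cdot c+b$ on $G_A$;
\item given $G_A$ and Bob's view, $a$ is uniform;
\item given $G_B$ and Alice's view, $c$ is uniform.
\end{enumerate}
\end{defi}

\begin{prop}
\label{prop:lower}
Let $q$ be a square. For infinitely many $n$ one obtains
$$m=\frac{kl}{k+l}\Bigl(1-\gamma-\frac8{\sqrt q-1}-o(1)\Bigr)n$$
linear evaluations (if this is positive), with $\epsilon$ exponentially small in $n$,
\begin{enumerate}
\item[(a)] from $n$ independent $\delta$--faulty $(k,l)$--products, $\delta>0$, with $\gamma=8\delta$;
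\item[(b)] from $n$ uses of $L^{k,l}_{q,\eta}$, with $\gamma=\eta+4/\log q$.
\end{enumerate}
\end{prop}
\begin{proof}
Take a curve of genus $g$ as in the appendix, with its function spaces ${\cal L}(d)$ and points $P_1,\dots,P_n,O_0,\dots,O_{n-1}$. In case (a) put $e=\lfloor2\delta n\rfloor$. In case (b) put $e=0$, and let Alice feed the channel uniform inputs. Set
$$d_1=\lceil m/k\rceil+e+2g,\qquad d_2=\lceil m/l\rceil+e+2g,\qquad d=d_1+d_2.$$
Choose $m$ maximal subject to $d<n-2e$ in case (a), and to $d\le(1-\gamma)n$ in case (b). This gives the stated value.

\begin{quote}
\emph{Evaluation phase:} Alice draws $u\in{\cal L}(d_1)^k$ and $r\in{\cal L}(d)^\Delta$ uniformly, and Bob draws $v\in{\cal L}(d_2)^l$ uniformly. Let $w=u\cdot v+r$. Using the $i$th product $(a,b;c,y)$, Bob announces $v(P_i)-c$. Alice replies with
$$u(P_i)-a\qquad\text{and}\qquad r(P_i)-b+a\cdot(v(P_i)-c).$$
Bob adds $y+(u(P_i)-a)\cdot v(P_i)$ to the last message, and obtains $w(P_i)+(y-a\cdot c-b)$.

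\emph{Output phase:} Bob decodes $w$. For $0\le j<m$ put $\iota=j\bmod k$, $\kappa=j\bmod l$ and $O=O_{\lfloor j/\min(k,l)\rfloor}$. Alice outputs the line $(u_\iota(O),r_{\iota\kappa}(O))$ and Bob the point $(v_\kappa(O),w_{\iota\kappa}(O))$.
\end{quote}
There are enough points $O$, because $m\le n\min(k,l)$. Each $u_\iota$ is used at most $\lceil m/k\rceil$ times, at distinct points, and likewise each $v_\kappa$ at most $\lceil m/l\rceil$ times.

(a) Except with exponentially small probability, $G_A$ fails on a set $I$ of at most $e$ products. Condition on such an $I$. Distinct elements of ${\cal L}(d)^\Delta$ differ at more than $2e$ of the $P_i$, so Bob decodes correctly.

For $i\notin I$, Alice's first message is uniform, and her second is determined by the first, by $w(P_i)$ and by Bob's own data. For $i\in I$, her messages are determined by the two views of that product and by $v$, $w$ and $u(P_i)$. Since $r$ is uniform, $w$ is independent of $(u,v)$. Hence Bob's view depends on $u$ only through its values on $I$. By the choice of $d_1$, the slopes of Alice's lines are uniform given these values. A line through a known point is fixed by its slope, so (A) follows.

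Similarly, Alice's view depends on $v$ only through its values where $G_B$ fails. This gives (B).

(b) Here $y-a\cdot c-b$ is independent noise, which is uniform with probability $\eta$ and zero otherwise. If Bob is told this noise, the products become $0$--faulty. So the privacy argument applies with $I$ empty.

Put $\nu=2/\log q$. Bob looks for the unique element of ${\cal L}(d)^\Delta$ that matches his word in at least $(1-\eta-\nu)n\ge d+\nu n$ places. Except with exponentially small probability, $w$ does so. Now fix the noisy positions and a candidate set of matches. If this set contains more than $d$ clean positions, only $w$ can match on it. Otherwise choose $d+1$ of its positions, including all the clean ones. They determine the candidate, and at least $\nu n-1$ further positions hold independent uniform symbols. A union bound over the sets bounds the probability of a second solution by $2^nq^{1-\nu n}=q2^{-n}$.
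\end{proof}

\section{Upper bounding the rate}
\label{sec:upper}
We write the channel as a cascade $X\to\tX\to\tZ\to Z$ whose outer stages are strictly positive. The inner variables serve only the analysis, and no player sees them.

\begin{prop}
\label{prop:upper}
Let $W$ be the cascade of channels $K,W',K'$ on finite alphabets, where $K$ and $K'$ are strictly positive. Suppose that $H(\tX|X)\le\zeta$ and $H(\tZ|Z)\le\zeta$ for every input distribution. If $R>0$ is weakly achievable and $0<\delta<1/3$, there are an input distribution and $\sigma\in[0,1]$ with
\begin{align*}
R\alpha&\le(\sigma+2\delta)\bigl(H(\tX|\tZ)+c_\Gamma\zeta/\delta\bigr),\\
R\beta&\le(1-\sigma+2\delta)\bigl(H(\tZ|\tX)+c_\Gamma\zeta/\delta\bigr),
\end{align*}
where $c_\Gamma=2+\alpha/\beta+\beta/\alpha$.
\end{prop}

Fix a sequence of protocols satisfying (A'), (B'), (C'). We may assume $\epsilon>0$, and we put $\theta=\epsilon^{1/4}$. All terms $o(\cdot)$ refer to this sequence and are uniform in the parameter $\tau$ below. With the inner variables, eq.~(\ref{eq:rect}) becomes
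\begin{equation}
\label{eq:rect2}
f_\pi(x^n,s^m)\,g_\pi(z^n,t^m)\prod_iK(\tilde x_i|x_i)\,W'(\tilde z_i|\tilde x_i)\,K'(z_i|\tilde z_i).
\end{equation}
Define the enlarged views
$$A=(\Pi,X^n,\tX^n,S^m),\qquad B=(\Pi,Z^n,\tZ^n,T^m).$$
Since $H(\tZ^n|Z^n)\le n\zeta$ and $H(\tX^n|X^n)\le n\zeta$,
\begin{equation}
\label{eq:privacy}
H(S^m|B)\ge m\alpha-n\zeta-o(m),\qquad H(T^m|A)\ge m\beta-n\zeta-o(m).
\end{equation}
For $J\subset[n]$ consider the posterior distributions
$$\mu_j^J(s)=\Pr\{S_j=s\,|\,B,\tX_J\},\qquad \nu_j^J(t)=\Pr\{T_j=t\,|\,A,\tZ_J\}.$$
Call a distribution \emph{open} if all its values are below $1-\theta$. A set of \emph{density} $\tau$ contains each index with probability $\tau$, independently of the other indices and of the protocol. For $J$ of density $\tau$, let
$$\lambda_A(\tau)=\frac1m\sum_j\Pr\{\mu_j^J\text{ is open}\},\qquad
\lambda_B(\tau)=\frac1m\sum_j\Pr\{\nu_j^J\text{ is open}\}.$$

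The first lemma says that complementary sets rarely leave both ends of an output open.

\begin{lemma}
\label{lemma:disjoint}
For all $\tau\in[0,1]$, $\ \lambda_A(\tau)+\lambda_B(1-\tau)\le1+4\sqrt\epsilon$.
\end{lemma}
\begin{proof}
Fix $J$ and let $D=(\Pi,\tX_J,\tZ_{J^c})$. Sum eq.~(\ref{eq:rect2}) over $\tilde x_{J^c}$. The variables $x^n,s^m$ then occur only in the factor
$$f_\pi(x^n,s^m)\prod_{i\in J}K(\tilde x_i|x_i)\prod_{i\notin J}(KW')(\tilde z_i|x_i),$$
which otherwise depends only on $D$. Hence $S^m$ is independent of $B$ given $D$, and $\mu_j^J$ is the distribution of $S_j$ given $D$. In the same way, $\nu_j^{J^c}$ is the distribution of $T_j$ given $D$. In particular, $S_j$ and $T_j$ are independent given $D$.

Given $D$, draw $s,s'$ from $\mu_j^J$ and $t,t'$ from $\nu_j^{J^c}$, all independently. If both distributions are open, then $s\ne s'$ and $t\ne t'$ with probability at least $\theta^2$. In that event one of the four pairs is not an edge, because $\Gamma$ is square--free. Each pair is distributed as $(S_j,T_j)$, so
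$$\theta^2\Pr\{\mu_j^J\text{ and }\nu_j^{J^c}\text{ are both open}\}\le4\epsilon_j.$$
Now average over $j$ and $J$.
\end{proof}

The second lemma is where positivity enters. It finds information about the outputs that almost every set of density $\tau$ discloses, and that does not depend on the set. Let $\omega$ be uniform on $[\frac13,\frac23]$ and independent of everything else.

\begin{lemma}
\label{lemma:sharp}
For every $\tau\in[0,1]$ there is a finite--valued function $\Lambda_\tau$ of $(B,\tX^n,\omega)$ such that, for $J$ of density $\tau$,
\begin{align}
H(\Lambda_\tau|B,\omega,J,\tX_J)&\le m\varphi(\tau),\label{eq:decodable}\\
H(\Lambda_\tau|B,\omega)&\ge m\alpha\bigl(1-\lambda_A(\tau)\bigr)-n\zeta-m\varphi(\tau)-o(m).\label{eq:large}
\end{align}
Here $\varphi\ge0$, $\varphi(0)=\varphi(1)=0$ and $\int_0^1\varphi(\tau)\,d\tau=o(1)$. The same holds with the roles of the players exchanged.
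\end{lemma}
\begin{proof}
Let $\kappa>0$ be the smallest entry of $K$ and $K'$. Fix $j$ and $s$, and abbreviate $\mu^J=\mu_j^J(s)$.

\emph{One symbol cannot exclude a value.} Given all other variables, $\tX_i$ has a distribution proportional to $K(\cdot|X_i)W'(\tZ_i|\cdot)$. It lies between $\kappa$ and $1/\kappa$ times a distribution that depends on $\tZ_i$ only. Since $\tZ_i$ is part of $B$, Bayes' rule gives
$$\mu^{J\cup\{i\}}\ge\kappa^2\mu^J\qquad(i\notin J).$$
For the other player, the distribution of $\tZ_i$ is proportional to $W'(\cdot|\tX_i)K'(Z_i|\cdot)$, and the same estimate follows. The rest of the proof is symmetric.

\emph{The logarithm of the posterior concentrates.} For fixed $J$ and $i\notin J$ let
$$\xi=\ln\frac{\mu^J+\theta}{\mu^{J\cup\{i\}}+\theta}\ \le\ M:=2\ln\frac1\kappa.$$
Posterior probabilities form a martingale, so $\E e^{-\xi}=1$. We have $e^{-\xi}-1+\xi\ge\xi^2/(2+M)$ for all $\xi\le M$. For $\xi\le0$ this follows from the Taylor series, and for $\xi\ge0$ from $e^{-\xi}\ge(2-\xi)/(2+\xi)$. Therefore
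\begin{equation}
\label{eq:selfbound}
\E\,\xi^2\le(2+M)\,\E\,\xi.
\end{equation}
Define
$$\ell_{js}(J)=\frac{\ln\bigl(2/(\mu^J+\theta)\bigr)}{\ln(1/\theta)}.$$
This lies in $[0,2]$ once $\theta\le1/2$, and its increments are $\xi/\ln(1/\theta)$. Let $\bar\ell_{js}(\tau)$ and $\Var_\tau\ell_{js}$ be its mean and variance over $J$ of density $\tau$, with $(B,\tX^n)$ held fixed. The Efron--Stein inequality~(\ref{eq:ES}), then eq.~(\ref{eq:selfbound}), then Russo's formula~(\ref{eq:Russo}) give
$$\E\Var_\tau\ell_{js}\le\frac{2+M}{4\ln(1/\theta)}\,\frac d{d\tau}\E\,\bar\ell_{js}(\tau).$$
Integrating,
\begin{equation}
\label{eq:conc}
\int_0^1\E\Var_\tau\ell_{js}\,d\tau\le\frac{2+M}{2\ln(1/\theta)}=o(1).
\end{equation}

\emph{Lists of plausible values.} Put
$$\widehat\Lambda_j=\{s:\ell_{js}(J)<\omega\},\qquad\Lambda_{\tau,j}=\{s:\bar\ell_{js}(\tau)<\omega\},$$
and let $\widehat\Lambda$ and $\Lambda_\tau$ be the $m$--tuples of these lists. The first is a function of $(B,\omega,J,\tX_J)$. The second does not depend on $J$. Since $\omega$ has density $3$,
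$$p(\tau):=\frac1m\sum_j\Pr\{\widehat\Lambda_j\ne\Lambda_{\tau,j}\}\le\frac3m\sum_{j,s}\E\bigl|\ell_{js}(J)-\bar\ell_{js}(\tau)\bigr|.$$
By eq.~(\ref{eq:conc}) and Cauchy--Schwarz, $\int_0^1p=o(1)$. Also $p(0)=p(1)=0$. Set $\varphi=h(p)+|{\cal S}|p$, which has the required properties by concavity of $h$. Fano's inequality bounds both $H(\Lambda_\tau|\widehat\Lambda)$ and $H(\widehat\Lambda|\Lambda_\tau)$ by $m\varphi(\tau)$. The first of these bounds proves eq.~(\ref{eq:decodable}).

A value outside $\widehat\Lambda_j$ has posterior probability at most $2\theta^{1/3}$. So, except with probability $\epsilon_j+2|{\cal S}|\theta^{1/3}$, the output $S_j$ is a neighbour of $T_j$ lying in $\widehat\Lambda_j$. There are at most $2^\alpha$ such values. If $\mu_j^J$ is not open there is at most one, since a value of posterior probability at most $\theta$ has $\ell_{js}(J)\ge1$. Fano's inequality now gives
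$$H(S^m|\widehat\Lambda,T^m)\le m\alpha\lambda_A(\tau)+o(m).$$
Finally,
$$H(S^m|B)\le H(\Lambda_\tau|B,\omega)+H(\widehat\Lambda|\Lambda_\tau)+H(S^m|\widehat\Lambda,T^m),$$
and eq.~(\ref{eq:privacy}) yields eq.~(\ref{eq:large}).
\end{proof}

\begin{proof}[ of proposition~\ref{prop:upper}]
Let $r(\tau)=H(\tX_J|B,J)$ for $J$ of density $\tau$. By Han's inequality (see the appendix), $r(\tau)/\tau$ is non--increasing, and
\begin{equation}
\label{eq:ends}
r(1)\le\frac{r(\tau)}\tau\le\sum_iH(\tX_i|\tZ_i)\le nH(\tX|\tZ).
\end{equation}
The last entropy refers to the average of the distributions of $X_1,\dots,X_n$.

We first estimate $r(1)$. At $\tau=0$, lemma~\ref{lemma:sharp} for the other player gives $m\beta(1-\lambda_B(0))\le n\zeta+o(m)$. By lemma~\ref{lemma:disjoint}, the same bound holds for $m\beta\lambda_A(1)$. Lemma~\ref{lemma:sharp} at $\tau=1$ then shows
\begin{equation}
\label{eq:r1}
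r(1)\ge H(\Lambda_1|B,\omega)\ge m\alpha-(1+\alpha/\beta)n\zeta-o(m).
\end{equation}

Now fix $\tau\in[\delta,1-\delta]$. For $J$ of any density $\tau'$,
$$r(\tau')=H(\tX_J|B,\omega,\Lambda_\tau,J)+I(\tX_J\wedge\Lambda_\tau|B,\omega,J).$$
Han's inequality applies to the first term too. The second term is at most $H(\Lambda_\tau|B,\omega)$, and at $\tau'=\tau$ it is within $m\varphi(\tau)$ of that value. Therefore
$$\frac{r(\tau)}\tau-\frac{r(\tau+\delta)}{\tau+\delta}\ \ge\ \frac{\delta\,H(\Lambda_\tau|B,\omega)}{\tau(\tau+\delta)}-\frac{m\varphi(\tau)}\tau.$$
Integrate over $[\delta,1-\delta]$ and divide by $\delta$. The left side becomes the mean of $r(\tau)/\tau$ over $[\delta,2\delta]$ minus its mean over $[1-\delta,1]$. By eq.~(\ref{eq:ends}) this is at most $nH(\tX|\tZ)-r(1)$. On the right use eq.~(\ref{eq:large}), together with $\int\varphi=o(1)$ and $\int_\delta^1\tau^{-2}d\tau\le1/\delta$. With eq.~(\ref{eq:r1}) we obtain
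\begin{equation}
\label{eq:integrated}
m\alpha\left(1+\int_\delta^{1-\delta}\frac{1-\lambda_A(\tau)}{(\tau+\delta)^2}\,d\tau\right)\le n\Bigl(H(\tX|\tZ)+\frac{c_\Gamma\zeta}\delta\Bigr)+o(m).
\end{equation}

Among functions $\psi:[0,1]\to[0,1]$ with integral $1-y$, the value of $\int\psi(x)x^{-2}dx$ is least for the indicator of $[y,1]$, where it equals $1/y-1$. Apply this to $\psi(x)=1-\lambda_A(x-\delta)$ on $[2\delta,1]$, extended by zero. With $\sigma_A=\int_0^1\lambda_A$ we have $y\le\sigma_A+2\delta$. So the bracket in eq.~(\ref{eq:integrated}) is at least $1/(\sigma_A+2\delta)$, and
$$m\alpha\le(\sigma_A+2\delta)\,n\bigl(H(\tX|\tZ)+c_\Gamma\zeta/\delta\bigr)+o(m).$$

The same argument bounds $m\beta$ in terms of $\sigma_B=\int_0^1\lambda_B$ and $H(\tZ|\tX)$, at the same input distribution. Lemma~\ref{lemma:disjoint} gives $\sigma_A+\sigma_B\le1+o(1)$. It remains to pass to a subsequence on which $\sigma_A$ and the input distribution converge.
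\end{proof}

\begin{proof}[ of theorem~\ref{thm:main}]
Let $K$ on ${\cal X}$ and $K'$ on ${\cal Z}$ replace their input by a uniform symbol with probability $\rho>0$, and keep it otherwise. The matrix $W'=K^{-1}WK'^{-1}$ has row sums one and tends to $W$ as $\rho\to0$. Since $W$ is strictly positive, $W'$ is a channel for small $\rho$.

Put $\zeta=h(\rho)+\rho\log(|{\cal X}||{\cal Z}|)$. By Fano's inequality this bounds both conditional entropies between $X$ and $\tX$, and both between $Z$ and $\tZ$. Hence
$$H(\tX|\tZ)\le H(X|Z)+2\zeta,\qquad H(\tZ|\tX)\le H(Z|X)+2\zeta.$$
Apply proposition~\ref{prop:upper} with $\delta=\sqrt\zeta$ and let $\rho\to0$. By compactness there are an input distribution and $\sigma\in[0,1]$ with
$$R\alpha\le\sigma H(X|Z),\qquad R\beta\le(1-\sigma)H(Z|X).$$
Divide by the equivocations and add.
\end{proof}

The proof also covers a strictly positive joint distribution handed out in advance. Alice can generate it over a channel, and the bound then holds at its own marginal.

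\section{Examples}
\label{sec:examples}
\noindent{\bf 1. Transfers with rare errors.}
For $L^{1,1}_{q,\eta}$ both equivocations are at most $(1+\eta)\log q+h(\eta)$. So for every field and every $\eta>0$,
$$C_q\bigl(L^{1,1}_{q,\eta}\bigr)\le\frac{1+\eta}2+\frac{h(\eta)}{2\log q},$$
whereas rate $1$ is achievable at $\eta=0$. The capacity is therefore discontinuous.

For $q=2$ this is the machine of the introduction. At $\eta=0$ it is, after relabelling, the four--letter channel $F$ that \cite{WNI} use as the template for commitment. Its commitment capacity is continuous at $\eta=0$. The rate for a single transfer of long strings also tends to $1$: Bob aligns all his choices, and Alice sends a short syndrome of each string before both are hashed. The loss arises only for many independent choices.

There is a consequence for combiners. Suppose a family of protocols makes $n$ calls to linear evaluation with chosen inputs. Suppose it produces $m$ secure instances whenever at most a fixed positive fraction of the answers is wrong. Then
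$$\limsup m/n\le1/2.$$
Indeed, the messages of the evaluation phase in section~\ref{sec:scheme} turn a use of $L^{1,1}_{q,\eta}$ into a private call that errs with probability at most $\eta$, and we may let $\eta\to0$.

\medskip\noindent{\bf 2. Unequal equivocations.}
We prove part 1 of theorem~\ref{thm:tight}. The lower bound is proposition~\ref{prop:lower}(b).

For the upper bound, write $1-\eta=(1-\eta')(1-\eta'')$ with a small $\eta''>0$. Factor $L^{k,l}_{q,\eta''}$ as in the proof of theorem~\ref{thm:main}. Add a symbol $\star$ to both inner alphabets. The first stage now outputs $\star$ with probability $\eta'$, the middle stage keeps it, and the last stage turns it into a uniform output. This is a factorisation of $L^{k,l}_{q,\eta}$ with strictly positive outer stages.

For $\eta''$ and $\rho$ small enough, depending on $q$, we may take $\zeta=2$, and for all input distributions
$$H(\tX|\tZ)\le(1-\eta)k\log q+1,\qquad H(\tZ|\tX)\le(1-\eta)l\log q+1.$$
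Proposition~\ref{prop:upper} with $\delta=(\log q)^{-1/2}$ gives, as $q\to\infty$,
$$R\le\sigma(1-\eta)k+o(1),\qquad R\le(1-\sigma)(1-\eta)l+o(1).$$
Eliminating $\sigma$ gives the claim.

\medskip\noindent{\bf 3. The binary symmetric channel.}
We prove part 2 of theorem~\ref{thm:tight}. Both equivocations are at most $h(p)$, so the upper bound is theorem~\ref{thm:main}.

For the lower bound we use blocks containing a single error. Input and output then differ by a signed unit vector, so the players can share any function of its position. This is the familiar use of a shared point function \cite{GI}. Let
$$L=\log\tfrac1p,\qquad k=\Bigl\lfloor\log_q\frac1{pL^4}\Bigr\rfloor,\qquad N=\lceil L^3\rceil,\qquad N'=\lfloor N/2-L^2\rfloor.$$
A block has $q^kN$ positions, divided into classes of size $N$. Each class has a label in $\F_q^k$, and $v_i$ denotes the label of position $i$.

Alice sends a uniform word $x$, Bob receives $z$, and both announce their Hamming weight modulo $4$. They keep the block if the weight of $x$ minus that of $z$ is congruent to a sign $\chi=\pm1$. This happens exactly when the number of errors is odd. The expected number of errors is $pq^kN\le2/L$. So, as $p\to0$, they keep $(1-o(1))p$ blocks per channel use, and a kept block has a single error with probability $1-o(1)$.

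For a kept block they compute in $\F_q^k$, with componentwise products,
\begin{align*}
a&=\chi\sum_ix_iv_i,& b&=\tfrac12\Bigl(\chi\sum_ix_i\,v_i\cdot v_i-a\cdot a\Bigr),\\
c&=\chi\sum_iz_iv_i,& y&=\tfrac12\Bigl(\chi\sum_iz_i\,v_i\cdot v_i+c\cdot c\Bigr).
\end{align*}
Here we need $q$ to be odd. If the only error is at $i$, then $x_i-z_i=\chi$. Hence $a-c=v_i$, and
$$y-b=\tfrac12(a\cdot a+c\cdot c-v_i\cdot v_i)=a\cdot c.$$

Let $G_A$ be the event that:
\begin{itemize}
\item there is a single error, at a position $i$;
\item in $z$, every class has at least $N'$ zeros and at least $N'$ ones;
\item $i$ is among the first $N'$ positions of its class at which $z$ has the value $z_i$.
\end{itemize}
Given a single error, $z$ and $i$ are uniform and independent. By Hoeffding's inequality, the second condition then fails with probability at most $2q^ke^{-2L^4/N}=o(1)$. Given the first two conditions, the third holds with probability $2N'/N=1-o(1)$.

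Bob's view is equivalent to $(z,\chi)$, and $\chi$ determines the value $z_i$. Given this view and $G_A$, each class contains exactly $N'$ equally likely candidates for $i$. So $a=c+v_i$ is uniform. Define $G_B$ in the same way from $x$.

The kept blocks are thus independent $o(1)$--faulty $(k,k)$--products. Their number concentrates, and $pk\log q=(1-o(1))h(p)$. Proposition~\ref{prop:lower}(a) gives the stated limit.

Finally, a linear evaluation with chosen inputs yields a bit transfer for passive players: Bob evaluates the line $s_0+(s_1-s_0)c$ at $c\in\{0,1\}$. Taking $q=121$ gives $C_2(B_p)=\Omega(h(p))$.

\section{Discussion}
\label{sec:discussion}
Commitment draws on one equivocation of a channel and can use all of it. Independent oblivious transfers draw on both. On a strictly positive channel, the fractions of the two that can be put to use add up to at most one. Example 3 shows where the loss occurs: the blocks supply slightly faulty instances at nearly the full equivocation, and removing the remaining errors takes half.

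The bound is matched here only in the limit of large fields. For bit transfer, our upper and lower bounds on the binary symmetric channel at low noise differ by a constant factor. We also do not know whether rate $1/2$ can be approached in example 1 when $q=2$.

Our protocols assume passive players. The upper bound applies to every security notion that implies (A'), (B') and (C'), but we have not shown that it is attained against active cheating.

Theorem~\ref{thm:main} gives no improvement for a single transfer of long strings, or for very noisy channels, where the mutual information is the smaller bound. A converse that combines it with the region of tension would be the natural next step towards a capacity formula.

\appendix
\section{Random subsets and curves}
Let $F$ be a real function on subsets of $[n]$, put $D_iF(J)=F(J\cup\{i\})-F(J\setminus\{i\})$, and let $J$ have density $\tau$. Russo's formula and the Efron--Stein inequality (see \cite{ODonnell}) state that
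\begin{align}
\frac d{d\tau}\E F(J)&=\sum_i\E\,D_iF(J),\label{eq:Russo}\\
\Var F(J)&\le\tau(1-\tau)\sum_i\E\bigl(D_iF(J)\bigr)^2.\label{eq:ES}
\end{align}

Take $F(J)=H(Y_J|V)$, for finite--valued $Y_1,\dots,Y_n$ and any $V$. Then $D_iF$ is non--increasing in $J$, so a second use of eq.~(\ref{eq:Russo}) shows that $\E F$ is concave in $\tau$. It vanishes at $\tau=0$. Hence $\E F/\tau$ is non--increasing and at most $\sum_iH(Y_i|V)$. This is the form of Han's inequality \cite{Han} used above.

For every square $q$ there are curves over $\F_q$ with genus $g\to\infty$ and $(\sqrt q-1+o(1))g$ rational points \cite{GS}. So for infinitely many $n$ there is a curve with distinct rational points $P_\infty,P_1,\dots,P_n,O_0,\dots,O_{n-1}$ and
$$g=\Bigl(\frac2{\sqrt q-1}+o(1)\Bigr)n.$$
Let ${\cal L}(d)$ be the space of functions whose only pole is at $P_\infty$, of order at most $d$. We use three standard properties \cite{Stichtenoth}:
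\begin{enumerate}
\item ${\cal L}(d)\,{\cal L}(d')\subset{\cal L}(d+d')$.
\item A non--zero element of ${\cal L}(d)$ has at most $d$ zeros.
\item By the Riemann--Roch theorem, a uniform element of ${\cal L}(d)$ takes independent uniform values at any $d-2g$ or fewer rational points other than $P_\infty$.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{AC} R.~Ahlswede, I.~Csisz\'ar, ``On oblivious transfer capacity'', LNCS 7777, 145--166, 2013.
\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen, A.~Rao, ``How to compress interactive communication'', STOC 2010.
\bibitem{Beaver} D.~Beaver, ``Precomputing oblivious transfer'', CRYPTO 1995.
\bibitem{CC} H.~Chen, R.~Cramer, ``Algebraic geometric secret sharing schemes and secure multi--party computations over small fields'', CRYPTO 2006.
\b
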